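\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Ren}{\mathcal{D}_\alpha}

\title{Near-Optimal Differentially Private\\ Sparse Covariance Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax error of estimating a sparse covariance matrix under $(\epsilon,\delta)$-differential privacy from $n$ samples in the unit ball of $\mathbb{R}^p$. If each row has at most $s$ non-zero off-diagonal entries, our estimator, DP-Sampling, has squared spectral error $O(\frac1n)+\tilde O(\frac{s}{n^2\epsilon^2})$. Earlier bounds on the cost of privacy, starting with that of Wang and Xu, grow quadratically in $s$ or polynomially in $p$. For the $\ell_w$ operator norm, $1\le w\le\infty$, the rate is multiplied by $s^{|2/w-1|}$, and we give a matching lower bound for every $w$. The main tool is a mechanism that releases a sparse matrix of unknown support with nearly the spectral error that Gaussian noise would cause if the support were public.
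\end{abstract}

\section{Introduction}

Covariance matrices in genomics, medicine and the social sciences often have far more rows than there are samples. They can still be estimated when each variable is correlated with only a few others \cite{bickel,caizhou}. The same data are often sensitive, which makes it natural to ask how much accuracy is lost under differential privacy (DP) \cite{dmns}.

Wang and Xu \cite{wangxu} posed this question for sub-Gaussian samples in the unit ball of $\mathbb{R}^p$ whose covariance $\Sigma$ has at most $s$ non-zero off-diagonal entries per row. Their DP-Thresholding estimator adds Gaussian noise to the empirical covariance and deletes the small entries. Their main theorem bounds its squared spectral error by $O(\frac{s^2\log p\log(1/\delta)}{n\epsilon^2})$. If the two parts of their threshold are kept separate, the leading terms are
\begin{equation}\label{eq:old}
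\frac{s^2\log p}{n}+\frac{s^2\log p\log(1/\delta)}{n^2\epsilon^2},
\end{equation}
and we compare with this sharper form. If the support of $\Sigma$ were public, noise would be needed only on the support, and the privacy term would be linear in $s$. The extra factor $s$ comes from entries that are too small to be detected one at a time but add up along a row.

In this paper we show that this factor can be removed without knowing the support. Our estimator is $(\epsilon,\delta)$-DP and satisfies
\begin{equation}\label{eq:new}
\E\|\Sigma^+-\Sigma\|_2^2=O\Big(\frac1n+\frac{s\log^8(np/\delta)}{n^2\epsilon^2}\Big)
\end{equation}
(Theorems \ref{thm:privacy} and \ref{thm:main}), with no sub-Gaussian assumption. A variant attains $s^{|2/w-1|}$ times this bound in all $\ell_w$ operator norms at once (Corollary \ref{cor:w}). These rates are optimal up to the logarithmic factor (Theorem \ref{thm:lower}). Thus spectral error $a$ takes $\tilde\Theta(1/a^2+\sqrt s/(a\epsilon))$ samples. For example, if $\epsilon=1$, $\delta=n^{-2}$, $s=n$ and $p=n^2$, the bounds for thresholding and for plain Gaussian noise are both trivial, while (\ref{eq:new}) is $\tilde O(1/n)$.

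The improvement in the first term of (\ref{eq:old}) is the easier one and comes from the norm bound on the samples. Most of our work goes into the second term.

\section{Related Work}

The closest recent papers study the problem for $\sigma$-sub-Gaussian samples with no norm bound. Kumar, Pandey, Sarkar and Tian \cite{kumar} show that $\tilde O(s^2/a^2+s^{3/2}\sqrt p/(a\epsilon))$ samples suffice for error $a\sigma^2$. They also prove a lower bound with privacy term $s\sqrt p/(a\epsilon)$ in a range of parameters. Zhang \cite{zhang} matches this lower bound.

Our work differs from \cite{zhang} in three ways. First, the privacy term there is $\tilde O(\sigma^4s^2p/(n^2\epsilon^2))$ in squared error. Samples in the unit ball can have $\sigma$ of constant order, and then this is polynomial in $p$. Second, the analysis there bounds the sensitivity of each entry and pays for the number of selected tests. Ours needs only the Frobenius sensitivity, and this requires a different privacy mechanism. Third, our mechanism also recovers Zhang's rate up to logarithmic factors (Section \ref{sec:ext}). One ingredient is shared: like \cite{zhang}, we represent the matrix by random counts at dyadic scales, with intensity quadratic in the scale and weight inverse to it, and apply the matrix Bernstein inequality. Sampling entries in proportion to their squares goes back to Achlioptas and McSherry \cite{am}.

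For samples in the unit ball without sparsity, the Gaussian mechanism has privacy term $\tilde O(p/(n^2\epsilon^2))$ \cite{gauss}; see \cite{dong} for Frobenius error. To our knowledge, no earlier bound for the model of \cite{wangxu} is linear in $s$ and polylogarithmic in $p$.

We also build on private graph release. Eli\'a\v{s}, Kapralov, Kulkarni and Lee \cite{ekkl} approximate all cuts by mirror descent, using Gaussian samples from the solution of a log-determinant program. The loop in Algorithm \ref{alg:block}, and the stability of that solution, are theirs; we reprove what we need. Their method is developed further for cuts in \cite{fan,elias,liumeng}. In spectral norm, Fan et al.\ \cite{fan} obtain error $\tilde O((pd)^{1/4})$ for Laplacians of graphs with $p$ vertices and maximum degree $d$. We need error $\tilde O(\sqrt d)$, and obtain it by also releasing the dual variables of the program. The use of such variables to find a large submatrix of small spectral norm is Grothendieck factorization (see \cite{troppcss}), which is applied recursively, without privacy, in \cite{llv}.

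\section{Preliminaries}

Throughout, $1\le s<p$, $0<\epsilon\le1$ and $0<\delta\le1/2$. We set
\[
k=s+1,\qquad L=\lceil10\ln(2np/\delta)\rceil,\qquad \beta=e^{-L},\qquad K=\lfloor\log_2p\rfloor+1\le\min\{L,p\}.
\]
The letters $C,c$ denote positive absolute constants that may change from line to line, and $\tilde O$ hides powers of $L$. For a matrix, $\|\cdot\|_w$ is the $\ell_w\to\ell_w$ operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_{\max}$ is the largest absolute entry. A matrix is \emph{$k$-sparse} if every row and every column has at most $k$ non-zero entries. Such a matrix satisfies $\|A\|_2\le k\|A\|_{\max}$.

\subsection{Differential Privacy}

Datasets $X,X'$ of size $n$ are neighbors, written $X\sim X'$, if one is obtained from the other by replacing one sample.

\begin{definition}[\cite{dmns}]
A randomized algorithm $\mathcal{A}$ is $(\epsilon,\delta)$-DP if $\Prb(\mathcal{A}(X)\in O)\le e^\epsilon\,\Prb(\mathcal{A}(X')\in O)+\delta$ for all $X\sim X'$ and all events $O$. An algorithm on arrays of non-negative integers is \emph{$(\epsilon,\delta)$-DP for counts} if the same holds for arrays that differ by one in a single entry.
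\end{definition}

Adding independent $\mathcal{N}(0,2\ln(1.25/\delta)\kappa^2/\epsilon^2)$ noise to each coordinate of a statistic of $\ell_2$-sensitivity $\kappa$ is $(\epsilon,\delta)$-DP \cite{dr}. We also use the R\'enyi divergence $\Ren(P\|Q)=\frac1{\alpha-1}\ln\E_Q(dP/dQ)^\alpha$, for $\alpha>1$.

\begin{lemma}[\cite{mironov}]\label{lem:renyi}
Uniform bounds on $\Ren$ add under adaptive composition and are preserved by post-processing. We have $\Ren(\mathcal{N}(u,\varsigma^2I)\|\mathcal{N}(v,\varsigma^2I))=\alpha\|u-v\|_2^2/(2\varsigma^2)$. If $\Ren(P\|Q)\le\rho$, then $P(O)\le e^{\rho+L/(\alpha-1)}Q(O)+\beta$ for every event $O$.
\end{lemma}

\subsection{Private Sparse Covariance Estimation}

Let $\mathcal{P}(s)$ be the set of mean-zero distributions on the unit ball of $\mathbb{R}^p$ whose covariance $\Sigma$ has at most $s$ non-zero off-diagonal entries in each column. In particular, $\Sigma$ is $k$-sparse. The class $\mathcal{P}(\sigma^2,s)$ of \cite{wangxu} consists of the members of $\mathcal{P}(s)$ that also satisfy
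\begin{equation}\label{eq:subg}
\Prb(|v^Tx|>t)\le e^{-t^2/(2\sigma^2)}\quad\text{for all }t>0\text{ and }\|v\|_2=1.
\end{equation}
The estimator receives $s$ and independent samples $x_1,\dots,x_n$. It must be private on all datasets in the unit ball. Write $\Sigma^*=\frac1n\sum_ix_ix_i^T$. Since $\|xx^T\|_F\le1$ and $\|xx^T-yy^T\|_F^2\le2$ on the unit ball,
\begin{equation}\label{eq:emp}
\E\|\Sigma^*-\Sigma\|_F^2\le\frac1n,\qquad \|\Sigma^*(X)-\Sigma^*(X')\|_F\le\frac{\sqrt2}{n}\quad\text{for }X\sim X'.
\end{equation}

For a non-negative array $\Lambda$, we write $\Poi(\Lambda)$ for the law of an array of independent Poisson variables with means $\Lambda$.

\begin{lemma}\label{lem:conc}
Let $\Lambda$ be a non-negative $p\times p$ matrix with row and column sums at most $\nu$, and let $B\sim\Poi(\Lambda)$. With probability at least $1-4p\beta$, all row and column sums of $B$ are at most $2\nu+L$ and $\|B-\Lambda\|_2\le2\sqrt{\nu L}+2L$.
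\end{lemma}

\begin{proof}
A Poisson variable $Y$ of mean at most $\nu$ has $\E e^Y\le e^{2\nu}$, so $\Prb(Y>2\nu+L)\le\beta$. This handles the $2p$ sums.

The matrix Bernstein inequality \cite[Theorem 6.1.1]{tropp} states that independent centered $p\times p$ matrices $Y_i$ with $\|Y_i\|_2\le1$ and $\|\sum\E Y_iY_i^T\|_2,\|\sum\E Y_i^TY_i\|_2\le\nu$ satisfy $\Prb(\|\sum Y_i\|_2\ge t)\le2p\exp(-\frac{t^2/2}{\nu+t/3})$. Replace $B_{uv}$ by a sum of $N$ independent Bernoulli variables of mean $\Lambda_{uv}/N$. The two variance matrices are diagonal with entries at most $\nu$. Take $t=2\sqrt{\nu L}+2L$ and let $N\to\infty$.
\end{proof}

\section{Method}

\subsection{A First Approach}

The matrix $\Sigma^*$ is usually dense. We first make it sparse while increasing its sensitivity only by a constant factor, in the spirit of the smooth projections of \cite{bbds}. Let $\mathrm{soft}(a,t)=\mathrm{sign}(a)(|a|-t)_+$. For a symmetric matrix $A$, let $a_{i,1}\ge a_{i,2}\ge\cdots$ be the absolute values of the entries in row $i$, followed by zeros. Define
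\[
t_i(A)=\frac1k\sum_{l=k+1}^{2k}a_{i,l},\qquad R(A)_{ij}=\mathrm{soft}\big(A_{ij},\max\{t_i(A),t_j(A)\}\big).
\]

\begin{lemma}\label{lem:retract}
The matrix $R(A)$ is symmetric and $2k$-sparse, and $\|R(A)\|_{\max}\le\|A\|_{\max}$. If $A$ is $k$-sparse, then $R(A)=A$. For all symmetric $A,A'$,
\[
\|R(A)-R(A')\|_F\le4\|A-A'\|_F,\qquad\|R(A)-R(A')\|_{\max}\le2\|A-A'\|_{\max}.
\]
\end{lemma}

\begin{proof}
An entry of row $i$ survives only if its absolute value exceeds $t_i(A)\ge a_{i,2k}$. If $A$ is $k$-sparse, every $t_i(A)$ is zero. This gives the first claims.

Let $h_i=|t_i(A)-t_i(A')|$. Taking absolute values and sorting increases neither $\ell_2$ nor $\ell_\infty$ distances. Hence $h_i\le\|A-A'\|_{\max}$ and, by Cauchy--Schwarz, $k\sum_ih_i^2\le\|A-A'\|_F^2$. Since $\mathrm{soft}$ is 1-Lipschitz in each argument,
\[
|R(A)_{ij}-R(A')_{ij}|\le|A_{ij}-A'_{ij}|+\max\{h_i,h_j\}.
\]
This proves the entrywise bound. The left side vanishes outside a set $\Omega$ with at most $4k$ positions in each row and column, and $\sum_{(i,j)\in\Omega}(h_i^2+h_j^2)\le8k\sum_ih_i^2$. So the Frobenius bound holds with constant $1+\sqrt8<4$.
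\end{proof}

Let $A=R(\Sigma^*)$. Since $R(\Sigma)=\Sigma$, Lemma \ref{lem:retract} and (\ref{eq:emp}) give
\begin{equation}\label{eq:A}
\E\|A-\Sigma\|_F^2\le\frac{16}n,\qquad\|A(X)-A(X')\|_F\le\frac6n\quad\text{for }X\sim X'.
\end{equation}
It remains to release $A$. The obvious method is to perturb and threshold as in \cite{wangxu}. Let $N$ be symmetric with independent $\mathcal{N}(0,\sigma_1^2)$ entries on and above the diagonal, where $\sigma_1=6\sqrt{2\ln(1.25/\delta)}/(n\epsilon)$. Put $\vartheta=\sigma_1\sqrt{8\ln p}$ and $\tilde\Sigma_{ij}=\mathrm{soft}(A_{ij}+N_{ij},\vartheta)$.

\begin{proposition}\label{prop:first}
The estimator $\tilde\Sigma$ is $(\epsilon,\delta)$-DP, and for every $P\in\mathcal{P}(s)$,
\[
\E\|\tilde\Sigma-\Sigma\|_2^2\le C\Big(\frac1n+\frac{s^2\log p\log\frac1\delta}{n^2\epsilon^2}\Big),\qquad
\E\|\tilde\Sigma-\Sigma\|_1^2\le C\Big(\frac sn+\frac{s^2\log p\log\frac1\delta}{n^2\epsilon^2}\Big).
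\]
\end{proposition}

\begin{proof}
Privacy follows from (\ref{eq:A}). Let $Z=(\|N\|_{\max}-\vartheta)_+$. An entry of $\tilde\Sigma-A$ has absolute value at most $2\vartheta+Z$ on the support of $A$, and at most $Z$ elsewhere. By symmetry, $\|\tilde\Sigma-A\|_2\le\|\tilde\Sigma-A\|_1\le4k\vartheta+pZ$. Also
\[
\E Z^2\le p^2\int_0^\infty4t\,e^{-(\vartheta+t)^2/(2\sigma_1^2)}\,dt\le4\sigma_1^2p^{-2}.
\]
Finally, $A-\Sigma$ is $3k$-sparse, so $\|A-\Sigma\|_1\le\sqrt{3k}\,\|A-\Sigma\|_F$. Both bounds now follow from (\ref{eq:A}).
\end{proof}

This improves the first term of (\ref{eq:old}), but for this estimator the $s^2$ in the second term is real. Suppose that $k\vartheta\le2$ and $x=\pm\sqrt{\vartheta/2}\,(1,\dots,1,0,\dots,0)$ with $k$ ones. Then $A=\Sigma$ has a $k\times k$ block of entries $\vartheta/2$. The corresponding entries of $\tilde\Sigma$ have mean at most $\E(N_{11}-\vartheta/2)_+\le\vartheta/4$, so $\E\|\tilde\Sigma-\Sigma\|_2\ge k\vartheta/4$. To do better we must recover the joint effect of entries below the noise level. We do this first for matrices of counts, and then reduce our problem to that case.

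\subsection{Releasing Count Matrices via Peeling}

Let $B$ be a matrix of non-negative integers with row and column sums at most $d$. Our aim is to release $B$ with spectral error $\tilde O(\sqrt d)$, privately for counts.

Let $U$ and $V$ be non-empty sets of rows and columns, regarded as disjoint, and let $q=|U|+|V|$. For $E\in\mathbb{R}^{U\times V}$ and a parameter $\mu\ge16$, consider the following version of the program in \cite{ekkl}:
\begin{equation}\label{eq:sdp}
\Phi(E)=\max\big\{\langle\bar E,W\rangle+\mu\ln\det W:\ W\succ0,\ W_{ii}=1\text{ for all }i\big\},\qquad
\bar E=\begin{pmatrix}0&E\\E^T&0\end{pmatrix}.
\end{equation}
The feasible set is bounded, and the objective is strictly concave and tends to $-\infty$ at singular matrices. So there is a unique maximizer $W=W(E)$. By the Lagrange conditions, the matrix
\[
D=D(E):=\bar E+\mu W^{-1}
\]
is diagonal. The function $\Phi$ is convex, being a maximum of affine functions.

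\begin{lemma}\label{lem:sdp}
Let $G$ be the $U\times V$ block of $W$, and let $z=\langle E,G\rangle$.
\begin{enumerate}
\item[(a)] $\Phi(E)\le2z$ and $z\le\Phi(E)+\mu q$.
\item[(b)] All $D_{ii}$ are positive, $\sum_{u\in U}D_{uu}=\mu|U|+z$ and $\sum_{v\in V}D_{vv}=\mu|V|+z$. For non-empty $U'\subseteq U$ and $V'\subseteq V$,
\[
\|E_{U'\times V'}\|_2^2\le\max_{u\in U'}D_{uu}\cdot\max_{v\in V'}D_{vv}.
\]
\item[(c)] Suppose that $E'$ differs from $E$ in one entry, by at most one. Let $W'=W(E')$ and $D'=D(E')$. Then
\[
\|W^{-1/2}W'W^{-1/2}-I\|_F\le\frac4\mu,\qquad\sum_i(\ln D'_{ii}-\ln D_{ii})^2\le\Big(\frac{16}\mu\Big)^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\langle\bar E,W\rangle=2z$, and $\det W\le1$ by Hadamard's inequality. The feasible point $(I+W)/2$ shows that $\Phi(E)\ge z-\mu q\ln2$.

(b) The diagonal of $(D-\bar E)W=\mu I$ reads $D_{ii}=\mu+(\bar EW)_{ii}$. Summing over $U$ or over $V$ gives the two identities. We have $D-\bar E\succ0$, and changing the signs of the coordinates in $V$ gives $D+\bar E\succ0$. Hence $D\succ0$ and $\|D^{-1/2}\bar ED^{-1/2}\|_2\le1$. Restricting to $U'\times V'$ gives the norm bound.

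(c) Let $(u,v)$ be the changed entry. Let $M=W^{-1/2}W'W^{-1/2}$ have eigenvalues $\rho_i$, and put $f=\|M-I\|_F$. Take the inner product of
\[
\mu(W^{-1}-W'^{-1})=(D-D')+(\bar E'-\bar E)
\]
with $W'-W$, whose diagonal is zero. This gives
\[
\mu\sum_i\frac{(\rho_i-1)^2}{\rho_i}=\langle\bar E'-\bar E,W'-W\rangle\le2|W'_{uv}-W_{uv}|\le2f.
\]
The last step holds because $W'-W=W^{1/2}(M-I)W^{1/2}$ and the columns of $W^{1/2}$ are unit vectors. Since $\rho_i\le1+f$, we get $\mu f^2\le2f(1+f)$. Thus $f\le2/(\mu-2)\le4/\mu$.

Exchanging $E$ and $E'$ gives $\|M^{-1}-I\|_F\le4/\mu$. Let $Y=\sqrt\mu\,D^{-1/2}W^{-1/2}$, so that $YY^T=I-D^{-1/2}\bar ED^{-1/2}\preceq2I$. The matrix
\[
Y(M^{-1}-I)Y^T=\mu D^{-1/2}(W'^{-1}-W^{-1})D^{-1/2}
\]
has Frobenius norm at most $8/\mu\le1/2$, and its diagonal entries are $D'_{ii}/D_{ii}-1$. To finish, use $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$.
\end{proof}

By (a) and (b), if $\Phi(B-H)$ is small, then $H$ is spectrally close to $B$ outside the rows and columns where $D$ is large. By (c), these rows and columns can be found privately. Algorithm \ref{alg:block} finds such an $H$ and rejects them. Algorithm \ref{alg:peel} repeats this on what was rejected.

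\begin{algorithm}[ht]
\caption{Block-Release}\label{alg:block}
\textbf{Input}: a count matrix $B$ indexed by $U\times V$, and a public bound $d\ge1$.
\begin{algorithmic}[1]
\STATE Set $m=d\min\{|U|,|V|\}$, $T=\max\{16L,\lceil m/(Kq)\rceil\}$, $\mu=10K\sqrt{LT}$ and $\eta=\sqrt{L/T}$.
\FOR{$t=1,\dots,T$}
\STATE Let $y_{t,uv}=\exp(\eta\sum_{r<t}g_{r,u}g_{r,v})$ for $(u,v)\in U\times V$, $Z_t=1+\sum_{u,v}y_{t,uv}$ and $H_t=my_t/Z_t$.
\STATE Draw $g_t\sim\mathcal{N}(0,W(B-H_t))$.
\ENDFOR
\STATE Let $H=\frac1T\sum_tH_t$. Give each $i\in U\cup V$ the score $\ln D(B-H)_{ii}+\zeta_i$, with independent $\zeta_i\sim\mathcal{N}(0,1/L)$.
\STATE Reject the $\lfloor|U|/2\rfloor$ rows and the $\lfloor|V|/(2K)\rfloor$ columns with the highest scores.
\RETURN $H$ and the rejected rows and columns.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Peeling}\label{alg:peel}
\textbf{Input}: a $p\times p$ count matrix $B$, and a public bound $d\ge1$.
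\begin{algorithmic}[1]
\STATE Set $V_1=[p]$.
\FOR{$i=1,2,\dots$ as long as $V_i\ne\emptyset$}
\STATE Set $U_{i,1}=[p]$.
\FOR{$l=1,2,\dots$ as long as $U_{i,l}\ne\emptyset$}
\STATE Run Algorithm \ref{alg:block} on $B_{U_{i,l}\times V_i}$. Call its matrix $H^{i,l}$ and its set of rejected rows $U_{i,l+1}$.
\ENDFOR
\STATE Let $V_{i+1}$ be the set of columns rejected in at least one of these runs.
\ENDFOR
\RETURN the matrix $\hat B$ that agrees with $H^{i,l}$ on $(U_{i,l}\setminus U_{i,l+1})\times(V_i\setminus V_{i+1})$ for all $i,l$.
\end{algorithmic}
\end{algorithm}

Since $|U_{i,l+1}|\le|U_{i,l}|/2$, each inner loop has at most $K$ rounds. Hence $|V_{i+1}|\le|V_i|/2$, and the outer loop also has at most $K$ rounds. The rectangles in the last line partition $[p]\times[p]$.

\begin{theorem}\label{thm:countpriv}
Algorithm \ref{alg:peel} is $(1,\beta)$-DP for counts, whether or not its input obeys the bound $d$.
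\end{theorem}

\begin{proof}
Let $\ell=2L$ and $\alpha=1+\ell$. Fix two neighboring inputs and one run of Algorithm \ref{alg:block}, and condition on all earlier vectors $g$ and all earlier scores. This fixes $U$, $V$ and $H_t$.

The two laws of $g_t$ are $\mathcal{N}(0,W)$ and $\mathcal{N}(0,W')$, as in Lemma \ref{lem:sdp}(c). Let $1+x_i$ be the eigenvalues of $W^{-1/2}W'W^{-1/2}$. Since $\mu\ge40L$, we have $\ell|x_i|\le1/2$. The Gaussian integral and the inequality $-\ln(1+y)\le-y+y^2$, valid for $|y|\le1/2$, give
\[
\Ren(\mathcal{N}(0,W')\|\mathcal{N}(0,W))=-\frac1{2\ell}\sum_i\big[\ell\ln(1+x_i)+\ln(1-\ell x_i)\big]\le\frac\alpha2\sum_ix_i^2\le\frac{8\alpha}{\mu^2}.
\]
Given $g_1,\dots,g_T$, the scores contribute at most $128\alpha L/\mu^2\le8\alpha T/\mu^2$, by Lemmas \ref{lem:renyi} and \ref{lem:sdp}(c). So one run contributes at most $16\alpha T/\mu^2\le1/(2K^2)$. There are at most $K^2$ runs, so the total is at most $1/2$. Since $L/(\alpha-1)=1/2$, Lemma \ref{lem:renyi} completes the proof.
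\end{proof}

\begin{theorem}\label{thm:countacc}
If all row and column sums of $B$ are at most $d$, then with probability at least $1-3p^4\beta$ the output of Algorithm \ref{alg:peel} satisfies $\|\hat B-B\|_2^2\le CL^5(d+L^2)$.
\end{theorem}

\begin{proof}
We first analyze one run of Algorithm \ref{alg:block}, conditionally on the earlier runs. In Steps 1 and 2, $B$ denotes the input to this run. Its entries sum to at most $m$.

\paragraph{Step 1: the value of the program.}
Let $G_t$ be the $U\times V$ block of $W(B-H_t)$, and let $\E_t$ denote expectation given $g_1,\dots,g_{t-1}$. Each coordinate of $g_t$ is a standard Gaussian, so $\E_t|g_{t,u}g_{t,v}|^r\le2^rr!$ for every integer $r\ge1$. Since $\eta\le1/4$, expanding the exponential gives
\begin{equation}\label{eq:mgf}
\E_te^{\pm\eta g_{t,u}g_{t,v}}\le1\pm\eta G_{t,uv}+8\eta^2.
\end{equation}
With the plus sign we obtain $\E_tZ_{t+1}\le Z_t\exp(\frac\eta m\langle H_t,G_t\rangle+8\eta^2)$. Apply Markov's inequality to the resulting supermartingale, and use $\ln Z_1\le L$ and $\eta^2T=L$. Except with probability $\beta$,
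\begin{equation}\label{eq:up}
\ln Z_{T+1}\le\frac\eta m\sum_t\langle H_t,G_t\rangle+10L.
\end{equation}
In the same way, the minus sign in (\ref{eq:mgf}) shows that for each $(u,v)$, except with probability $\beta$,
\begin{equation}\label{eq:down}
\eta\sum_tG_{t,uv}\le\eta\sum_tg_{t,u}g_{t,v}+9L\le\ln Z_{T+1}+9L.
\end{equation}
The right side of (\ref{eq:down}) is positive, and the weights $B_{uv}/m$ sum to at most one. Summing (\ref{eq:down}) with these weights and using (\ref{eq:up}), we get $\sum_t\langle B-H_t,G_t\rangle\le19m\sqrt{LT}$. By convexity and Lemma \ref{lem:sdp}(a),
\begin{equation}\label{eq:phi}
\Phi(B-H)\le\frac1T\sum_t\Phi(B-H_t)\le38m\sqrt{L/T}.
\end{equation}

\paragraph{Step 2: the rows and columns that are kept.}
Let $D$ and $z$ belong to $E=B-H$. By Lemma \ref{lem:sdp}(b), the product of the averages of $D_{ii}$ over $U$ and over $V$ is
\[
\Pi=\Big(\mu+\frac z{|U|}\Big)\Big(\mu+\frac z{|V|}\Big).
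\]
We claim that $\Pi\le CKL(d+KL)$.

\emph{Case 1: $m>16KLq$.} Then $m/(Kq)\le T\le2m/(Kq)$. By (\ref{eq:phi}) and Lemma \ref{lem:sdp}(a), $\mu q+z\le C\sqrt{KLmq}$. Since $mq\le2d|U||V|$, we get $\Pi\le(\mu q+z)^2/(|U||V|)\le CKLd$.

\emph{Case 2: $m\le16KLq$.} Then $T=16L$ and $\mu=40KL$. Both $B$ and $H$ are non-negative with total mass at most $m$, and the entries of $W$ lie in $[-1,1]$. Hence $z\le2m$. It follows that $z/\min\{|U|,|V|\}\le2d$ and $z/\max\{|U|,|V|\}\le4m/q\le64KL$. So $\Pi\le104KL(40KL+2d)$.

Except with probability $q\beta$, every $|\zeta_i|$ is at most 2. If row $u$ is kept, more than $|U|/2$ rows have a score at least as high as that of $u$. So $D_{uu}$ is at most $2e^4$ times the average over $U$. Likewise, for a kept column $v$, $D_{vv}$ is at most $2Ke^4$ times the average over $V$. By Lemma \ref{lem:sdp}(b), the restriction of $B-H$ to the kept rows and columns has squared spectral norm at most
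\begin{equation}\label{eq:block}
4e^8K\,\Pi\le CK^2L(d+KL).
\end{equation}
The run fails with probability at most $(1+|U||V|+q)\beta\le3p^2\beta$.

\paragraph{Step 3: assembling the blocks.}
There are at most $K^2\le p^2$ runs, so all of them succeed with probability at least $1-3p^4\beta$. Each rectangle of the partition uses only rows and columns kept in its run, so the error on it obeys (\ref{eq:block}). The squared spectral norm is subadditive when matrices are stacked vertically or placed side by side. Stacking over $l$ and then over $i$ gives $\|\hat B-B\|_2^2\le CK^4L(d+KL)\le CL^5(d+L^2)$.
\end{proof}

\subsection{Reduction to Counts via Poisson Sampling}

Algorithm \ref{alg:peel} protects a change in one entry. A sample, however, can change many entries of $A$, and (\ref{eq:A}) controls only the Frobenius norm of the change. The next lemma connects the two notions. Poisson sampling by itself hides small relative changes of the intensities. The remaining changes affect few points, and an algorithm that is private for counts hides those.

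\begin{lemma}\label{lem:poisson}
Let $\mathcal{M}$ be $(1,\beta)$-DP for counts. For a non-negative array $\lambda$, let $Q_\lambda$ be the law of $\mathcal{M}(B)$ with $B\sim\Poi(\lambda)$. If
\[
h^2:=\sum_i\big(\sqrt{\lambda_i}-\sqrt{\lambda'_i}\big)^2\le\frac{\epsilon^2}{121L},
\]
then $Q_\lambda(O)\le e^\epsilon Q_{\lambda'}(O)+4\beta$ for every event $O$.
\end{lemma}

\begin{proof}
Let $\alpha=1+4L/\epsilon$, so that $5\le\alpha\le5L/\epsilon$, and let $h_i=\sqrt{\lambda_i}-\sqrt{\lambda'_i}$. Call $i$ \emph{regular} if $|\lambda_i-\lambda'_i|\le\lambda'_i/\alpha$. Let $\lambda''$ agree with $\lambda'$ on the regular coordinates and with $\lambda$ on the others.

\paragraph{Regular coordinates.}
If $i$ is regular and $\lambda'_i=0$, then $\lambda_i=0$ too. Otherwise put $x=\lambda_i/\lambda'_i-1$, so that $|x|\le1/\alpha$. A direct calculation and Taylor's theorem give
\[
\Ren(\Poi(\lambda_i)\|\Poi(\lambda'_i))=\frac{\lambda'_i[(1+x)^\alpha-1-\alpha x]}{\alpha-1}\le\frac e2\,\alpha\lambda'_ix^2\le7\alpha h_i^2,
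\]
where we used $\lambda'_ix^2=h_i^2(1+\sqrt{1+x})^2\le5h_i^2$. By Lemma \ref{lem:renyi},
\begin{equation}\label{eq:reg}
Q_\lambda(O)\le e^{7\alpha h^2+\epsilon/4}Q_{\lambda''}(O)+\beta.
\end{equation}

\paragraph{The other coordinates.}
If $i$ is not regular, then
\[
\big(\sqrt{\lambda_i}+\sqrt{\lambda'_i}\big)^2\le4\lambda'_i+2|\lambda_i-\lambda'_i|\le5\alpha|\lambda_i-\lambda'_i|.
\]
Multiplying by $h_i^2$ and dividing by $|\lambda_i-\lambda'_i|$ gives $|\lambda_i-\lambda'_i|\le5\alpha h_i^2$. Let $\lambda^-$ be the coordinatewise minimum of $\lambda''$ and $\lambda'$. Put $\nu_1=\sum_i(\lambda''_i-\lambda^-_i)$ and $\nu_2=\sum_i(\lambda'_i-\lambda^-_i)$. Then $\nu_1+\nu_2\le5\alpha h^2$.

A draw from $\Poi(\lambda'')$ is a draw from $\Poi(\lambda^-)$ plus an independent array whose total is $Y\sim\Poi(\nu_1)$. Condition on this array and apply the privacy of $\mathcal{M}$ a total of $Y$ times. This gives
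\[
Q_{\lambda''}(O)\le\E[e^Y]\,(Q_{\lambda^-}(O)+\beta)\le e^{2\nu_1}(Q_{\lambda^-}(O)+\beta).
\]
A draw from $\Poi(\lambda')$ is a draw from $\Poi(\lambda^-)$ plus an independent array that is zero with probability $e^{-\nu_2}$. So $Q_{\lambda^-}(O)\le e^{\nu_2}Q_{\lambda'}(O)$. Together with (\ref{eq:reg}),
\[
Q_\lambda(O)\le e^{17\alpha h^2+\epsilon/4}(Q_{\lambda'}(O)+\beta)+\beta.
\]
Finally, $17\alpha h^2\le85\epsilon/121<3\epsilon/4$ and $e^\epsilon+1<4$.
\end{proof}

To use the lemma, we write each entry as a weighted sum of intensities whose square roots are Lipschitz in the entry. Given a sensitivity bound $\kappa$, set
\[
\tau=\frac{55\kappa\sqrt L}\epsilon,\qquad J=\lceil\log_2(n\sqrt k)\rceil,\qquad b_j=\frac{2^j\tau}{\sqrt k},\qquad\omega_j=\frac{\tau^2}{b_j}=2^{-j}\tau\sqrt k
\]
for $0\le j\le J$. For real $a$, define
\begin{equation}\label{eq:lambda}
\lambda_j(a)=\begin{cases}\dfrac a{\omega_j}\cos^2\Big(\dfrac\pi2\log_2\dfrac a{b_j}\Big)&\text{if }b_j/2\le a\le2b_j,\\[4pt]0&\text{otherwise.}\end{cases}
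\end{equation}
We apply $\lambda_j$ to matrices entry by entry. Algorithm \ref{alg:main} is our estimator.

\begin{algorithm}[ht]
\caption{DP-Sampling}\label{alg:main}
\textbf{Input}: $\epsilon$, $\delta$, $s$, and samples $x_1,\dots,x_n$ in the unit ball.
\begin{algorithmic}[1]
\STATE Compute $A=R(\Sigma^*)$ and set $\kappa=6/n$.
\STATE For $0\le j\le J$ and both signs, let $\Lambda_j^\pm=\lambda_j(\pm A)$ and independently draw $B_j^\pm\sim\Poi(\Lambda_j^\pm)$.
\STATE Run Algorithm \ref{alg:peel} independently on each $B_j^\pm$ with bound $d_j=8\cdot4^j+L$. Call the output $\hat B_j^\pm$.
\STATE Let $\hat A=\sum_{j=0}^J\omega_j(\hat B_j^+-\hat B_j^-)$.
\STATE Obtain $\Sigma^+$ from $(\hat A+\hat A^T)/2$ by clipping its eigenvalues to $[0,1]$.
\RETURN $\Sigma^+$.
\end{algorithmic}
\end{algorithm}

Since $d_j\le32n^2k+L$, the algorithm uses $\mathrm{poly}(n,p,\log\frac1\delta)$ elementary operations, random draws and solutions of the concave program (\ref{eq:sdp}), whose order is at most $2p$. We treat these operations as exact.

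\begin{theorem}\label{thm:privacy}
Steps 2--4 of Algorithm \ref{alg:main} are $(\epsilon,\delta)$-DP when applied to any matrix statistic $A$ of Frobenius sensitivity at most $\kappa$. In particular, Algorithm \ref{alg:main} is $(\epsilon,\delta)$-DP.
\end{theorem}

\begin{proof}
A change in one count affects only one run of Algorithm \ref{alg:peel}. By Theorem \ref{thm:countpriv}, the map from the array $(B_j^\pm)_{j,\pm}$ to $\hat A$ is therefore $(1,\beta)$-DP for counts.

The function $\sqrt{\lambda_j}$ is continuous on $\mathbb{R}$. On $(b_j/2,2b_j)$ it equals $\tau^{-1}\sqrt{ab_j}\cos\phi$, where $\phi=\frac\pi2\log_2(a/b_j)$. Its squared derivative there is
\[
\frac{b_j}{\tau^2a}\Big(\frac12\cos\phi-\frac\pi{2\ln2}\sin\phi\Big)^2\le\frac2{\tau^2}\Big(\frac14+\frac{\pi^2}{4\ln^22}\Big)<\frac{11}{\tau^2}.
\]
Every real number lies in at most two of the intervals $\pm(b_j/2,2b_j)$. So the curve $a\mapsto(\sqrt{\lambda_j(\pm a)})_{j,\pm}$ is $(5/\tau)$-Lipschitz in the Euclidean norm. Summing over the entries, the intensities of neighboring datasets satisfy $h^2\le25\kappa^2/\tau^2=\epsilon^2/(121L)$. Now apply Lemma \ref{lem:poisson} and note that $4\beta\le\delta$. The last claim follows from (\ref{eq:A}).
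\end{proof}

The weights are chosen so that $\omega_j\sqrt{d_j}$ is about $\tau\sqrt k$ at every scale. This gives the key estimate.

\begin{lemma}\label{lem:key}
Let $A$ be a fixed $2k$-sparse matrix with $\|A\|_{\max}\le n\kappa$. With probability at least $1-(2np)^{-5}$, Steps 2--4 produce a matrix with $\|\hat A-A\|_2\le C\kappa\sqrt k\,L^4/\epsilon$.
\end{lemma}

\begin{proof}
Let $A^\circ=\sum_j\omega_j(\Lambda_j^+-\Lambda_j^-)$, and note that $\|A\|_{\max}\le n\tau\le b_J$. If $b_j\le|A_{uv}|\le b_{j+1}$ for some $j<J$, only scales $j$ and $j+1$ contribute to $A^\circ_{uv}$. Their squared cosines sum to one, so $A^\circ_{uv}=A_{uv}$. If $|A_{uv}|<b_0$, then $A^\circ_{uv}$ lies between $0$ and $A_{uv}$. Thus $A^\circ-A$ is $2k$-sparse and
\[
\|A^\circ-A\|_2\le2kb_0=2\tau\sqrt k.
\]

The row and column sums of $\Lambda_j^\pm$ are at most $2k\cdot2b_j/\omega_j=4^{j+1}$. Apply Lemma \ref{lem:conc} with $\nu=4^{j+1}$, so that $2\nu+L=d_j$. Then apply Theorem \ref{thm:countacc} conditionally on $B_j^\pm$. Except with probability $(4p+3p^4)\beta\le4p^4\beta$,
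\[
\|\hat B_j^\pm-\Lambda_j^\pm\|_2\le CL^{5/2}(2^j+L).
\]
We have $J+1\le\min\{L,2np\}$. So these bounds hold for all $j$ and both signs, except with probability $16np^5\beta\le(2np)^{-5}$. In that case
\[
\|\hat A-A^\circ\|_2\le C\tau\sqrt k\,L^{5/2}\sum_{j=0}^J(1+2^{-j}L)\le C\tau\sqrt k\,L^{7/2}.
\]
Substituting the value of $\tau$ proves the lemma.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
For every $P\in\mathcal{P}(s)$, the output $\Sigma^+$ of Algorithm \ref{alg:main} is positive semi-definite and satisfies
\[
\E\|\Sigma^+-\Sigma\|_2^2\le C\min\Big\{1,\ \frac1n+\frac{s\log^8(np/\delta)}{n^2\epsilon^2}\Big\}.
\]
The expectation is over both the samples and the algorithm.
\end{theorem}

\begin{proof}
Let $M=(\hat A+\hat A^T)/2$, so that $\|M-\Sigma\|_2\le\|\hat A-\Sigma\|_2$. The eigenvalues of $\Sigma$ lie in $[0,1]$. By Weyl's inequality, clipping moves each eigenvalue of $M$ by at most $\|M-\Sigma\|_2$. Hence
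\[
\|\Sigma^+-\Sigma\|_2\le2\|\hat A-\Sigma\|_2\le2\|\hat A-A\|_2+2\|A-\Sigma\|_F.
\]
Also $\|\Sigma^+-\Sigma\|_2\le1$ always, since both matrices lie between $0$ and $I$. For every dataset, $A$ is $2k$-sparse and $\|A\|_{\max}\le1\le n\kappa$. So Lemma \ref{lem:key} applies conditionally on the data. With (\ref{eq:A}) we obtain
\[
\E\|\Sigma^+-\Sigma\|_2^2\le\frac{CkL^8}{n^2\epsilon^2}+\frac{128}n+(2np)^{-5}.\qedhere
\]
\end{proof}

For small $s$, Proposition \ref{prop:first} has the better logarithmic factor. Choosing between the two estimators according to the public parameters gives the privacy term $\min\{sL^8,s^2\log p\log\frac1\delta\}/(n^2\epsilon^2)$, which is never worse than the one in (\ref{eq:old}). Combining the two estimators handles the other operator norms.

\begin{corollary}\label{cor:w}
There is an $(\epsilon,\delta)$-DP positive semi-definite estimator $\hat\Sigma$ such that, for every $P\in\mathcal{P}(s)$ and every $1\le w\le\infty$,
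\[
\E\|\hat\Sigma-\Sigma\|_w^2\le Cs^{|2/w-1|}\Big(\frac1n+\frac{s\log^8(np/\delta)}{n^2\epsilon^2}\Big).
\]
\end{corollary}

The bound in \cite{wangxu} is the same for all $w$. Corollary \ref{cor:w} and Theorem \ref{thm:lower} show that the true rate depends on $w$. There is no conflict with the non-private rate $s^2\log p/n$ of \cite{caizhou}, because the samples there are not confined to the unit ball.

\begin{proof}[Proof of Corollary \ref{cor:w}]
Compute $\tilde\Sigma$ and $\Sigma^+$, each with parameters $(\epsilon/2,\delta/2)$. Let $\hat\Sigma$ minimize
\[
F(M)=s^{-1/2}\|M-\tilde\Sigma\|_1+\|M-\Sigma^+\|_2
\]
over $M\succeq0$. It is $(\epsilon,\delta)$-DP by composition. Since $F(\hat\Sigma)\le F(\Sigma)$, the triangle inequality gives
\[
s^{-1/2}\|\hat\Sigma-\Sigma\|_1+\|\hat\Sigma-\Sigma\|_2\le2F(\Sigma).
\]
For $1\le w\le2$, the Riesz--Thorin inequality $\|M\|_w\le\|M\|_1^{2/w-1}\|M\|_2^{2-2/w}$ yields $\|\hat\Sigma-\Sigma\|_w\le2s^{1/w-1/2}F(\Sigma)$. The case $w>2$ follows because a symmetric matrix has the same norm for conjugate exponents. Proposition \ref{prop:first} and Theorem \ref{thm:main} give the required bound on $\E F(\Sigma)^2$.
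\end{proof}

\subsection{Extension to Unbounded Samples}\label{sec:ext}

Theorem \ref{thm:privacy} and Lemma \ref{lem:key} do not use the norm bound. So the same mechanism applies in the model of \cite{kumar,zhang}, where it gives another proof of Zhang's rate, with different logarithmic factors.

\begin{corollary}
Let $P$ have mean zero and a $k$-sparse covariance, and let it satisfy (\ref{eq:subg}) with a known $\sigma$ and an extra factor 2 on the right. If $n\ge L$, there is an estimator $\hat A$ that is $(\epsilon,\delta)$-DP on all datasets in $\mathbb{R}^p$ and, with probability at least $1-(np)^{-5}$, satisfies
\[
\|\hat A-\Sigma\|_2\le C\sigma^2\Big(s\sqrt{\frac Ln}+\frac{s\sqrt p\,L^5}{n\epsilon}\Big).
\]
\end{corollary}

\begin{proof}
Clip each coordinate of each sample to absolute value $\sigma\sqrt{2L}$, and form $A=R(\Sigma^*)$ from the clipped samples. Replacing a sample changes each entry of $\Sigma^*$ by at most $4\sigma^2L/n$. By Lemma \ref{lem:retract}, it changes at most $4kp$ entries of $A$, each by at most $8\sigma^2L/n$. Run Steps 2--4 with $\kappa=16\sigma^2L\sqrt{kp}/n$. Theorem \ref{thm:privacy} gives privacy. Since $\|A\|_{\max}\le n\kappa$, Lemma \ref{lem:key} bounds $\|\hat A-A\|_2$ by the second term.

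Except with probability $2np\beta$, no coordinate is clipped. A product of two coordinates is sub-exponential with scale $C\sigma^2$. By Bernstein's inequality, the unclipped empirical covariance is within $C\sigma^2\sqrt{L/n}$ of $\Sigma$ in every entry, except with probability $2p^2\beta$. On these events, Lemma \ref{lem:retract} gives $\|A-\Sigma\|_2\le3k\cdot2\|\Sigma^*-\Sigma\|_{\max}$, which is bounded by the first term.
\end{proof}

\section{Lower Bound}

We now show that Theorem \ref{thm:main} and Corollary \ref{cor:w} are optimal up to logarithmic factors, even on the smaller class of \cite{wangxu} with $\sigma$ fixed. The proof places a mean estimation problem in one column of $\Sigma$ and applies the standard fingerprinting argument \cite{buv,dssuv}.

\begin{theorem}\label{thm:lower}
Let $\delta\le\epsilon/\sqrt s$ and $r=\min\{1,\sigma\}$. For every $(\epsilon,\delta)$-DP estimator $\hat\Sigma$ and every $1\le w\le\infty$,
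\[
\sup_{P\in\mathcal{P}(\sigma^2,s)}\E\|\hat\Sigma-\Sigma\|_w^2\ge c\,r^4s^{|2/w-1|}\min\Big\{1,\ \frac1n+\frac s{n^2\epsilon^2}\Big\}.
\]
\end{theorem}

\begin{proof}
By transposing $\hat\Sigma$ we may assume that $w\le2$. Fix $0<\rho\le1/2$ and $\theta\in[-1,1]^s$. Let $z\in\{\pm1\}^s$ have independent coordinates and mean $\theta$. Independently, let $\xi$ equal $1$ or $-1$ with probability $\rho/2$ each, and $0$ otherwise. Put
\[
x=\frac{r\xi}{\sqrt2}\Big(1,\frac z{\sqrt s},0,\dots,0\Big).
\]
Then $\E x=0$, $\|x\|_2\le r$ and $\Prb(x\ne0)\le1/2<e^{-1/2}$, so (\ref{eq:subg}) holds. The covariance is supported on a $k\times k$ block, so this distribution lies in $\mathcal{P}(\sigma^2,s)$.

We have $\Sigma_{j+1,1}=r^2\rho\theta_j/(2\sqrt s)$. Let $\hat\theta_j$ be $2\sqrt s\,\hat\Sigma_{j+1,1}/(r^2\rho)$ clipped to $[-1,1]$. H\"older's inequality, applied to the first column, gives
\begin{equation}\label{eq:reduce}
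\|\hat\Sigma-\Sigma\|_w\ge\frac{r^2\rho}2\,s^{1/w-1/2}\,\frac{\|\hat\theta-\theta\|_1}s.
\end{equation}

\paragraph{The statistical term.}
Take $\rho=1/2$ and $\theta$ uniform on $\{\pm\gamma\}^s$, where $\gamma=1/(4\sqrt n)$. Flipping one sign changes the law of the data by at most $n\gamma\ln\frac{1+\gamma}{1-\gamma}\le3/16$ in Kullback--Leibler divergence, and hence by less than $1/2$ in total variation. So $\E|\hat\theta_j-\theta_j|\ge\gamma/2$ for every $j$. With (\ref{eq:reduce}) and Jensen's inequality, this gives the lower bound $cr^4s^{2/w-1}/n$.

\paragraph{The privacy term.}
Take $\rho=\min\{1/2,\sqrt s/(18n\epsilon)\}$ and $\theta$ uniform on $[-1,1]^s$. Let $(\xi_i,z_i)$ generate the sample $x_i$, and put $Y_i=\langle\hat\theta,z_i-\theta\rangle$. Differentiating the likelihood gives
\[
\E\Big[\hat\theta_j\sum_i(z_{ij}-\theta_j)\,\Big|\,\theta\Big]=(1-\theta_j^2)\frac\partial{\partial\theta_j}\E[\hat\theta_j\mid\theta].
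\]
Integrating by parts and summing over $j$, we obtain
\begin{equation}\label{eq:finger}
\sum_i\E Y_i=2\E\langle\hat\theta,\theta\rangle\ge\frac{2s}3-2\E\|\hat\theta-\theta\|_1.
\end{equation}

Now condition on $\theta$ and $\xi_i$. If $\xi_i=0$, then $\hat\theta$ is independent of $z_i$, and $Y_i$ has mean zero. Otherwise, define $Y'_i$ like $Y_i$, but with $\hat\theta$ computed after replacing $x_i$ by $0$. Then $Y'_i$ has mean zero and variance at most $s$, and $|Y_i|,|Y'_i|\le2s$. Applying the privacy inequality to the positive and negative parts bounds the conditional mean of $Y_i$ by
\[
e^\epsilon\E(Y'_i)_+-e^{-\epsilon}\E(Y'_i)_-+4s\delta\le\sqrt s\sinh\epsilon+4s\delta\le6\epsilon\sqrt s.
\]
Hence $\sum_i\E Y_i\le6n\rho\epsilon\sqrt s\le s/3$, and (\ref{eq:finger}) gives $\E\|\hat\theta-\theta\|_1\ge s/6$. By (\ref{eq:reduce}), this yields the lower bound $cr^4s^{2/w-1}\rho^2$. The larger of the two lower bounds proves the theorem.
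\end{proof}

\section{Conclusion and Discussion}

For samples in the unit ball and $\delta\le\epsilon/\sqrt s$, the minimax squared spectral error of private sparse covariance estimation is $\min\{1,\frac1n+\frac s{n^2\epsilon^2}\}$, up to powers of $\log(np/\delta)$. The lower bound uses a fixed support. Not knowing the support therefore costs only logarithmic factors.

Several questions remain. First, we have not determined the logarithmic factor, and the exponent 8 is unlikely to be sharp. Second, our results are theoretical. DP-Sampling solves many semidefinite programs, and a practical estimator with the same rate would be useful. Third, our analysis needs $\delta>0$ and a trusted curator, so it does not address pure DP or the local model.

\end{document}
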